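# The Size of Negative Mixtures of Probabilistic Automata

Claude

*Autonomous unpublished manuscript*

## Abstract

Rabusseau and Denis proved that a rational probability distribution on strings can always be written as a negative mixture $(1+\alpha)p^+-\alpha p^-$ of two probabilistic automata. They gave no bound on the number of states. We determine this number on a two-letter alphabet, up to a constant in the exponent. (i) A distribution of rank $n$ whose lengths have decay rate at most $1-1/L$ needs at most $8\binom{n+L}{n}^2$ states. (ii) For all $n\ge3$ and $L\ge1$, some such distribution needs $\binom{n+L}{n}^{\Omega(1)}$ states, however large the weight $\alpha$ may be. In particular, the worst case for $L=n$ is $2^{\Theta(n)}$. (iii) On one letter, the subtracted automaton can always be given a single state. On two letters, we construct distributions for which each automaton is exponentially large, whatever the size of the other.

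## 1. Introduction

A *negative mixture* is a probability distribution obtained as a linear combination of distributions in which some weights are negative. Such mixtures connect two classes of models on strings. The first is the class of *rational* distributions $p(u_1\ldots u_t)=\iota^\top M_{u_1}\cdots M_{u_t}\tau$, which spectral learning algorithms estimate. The second is the strictly smaller class computed by *probabilistic automata* (PAs), or equivalently by hidden Markov models. Rabusseau and Denis (2014) showed that every rational distribution is a negative mixture of two PAs.

Their proof splits the coefficients of a linear representation into positive and negative parts, which only doubles the dimension. However, the two resulting series may diverge. The proof therefore first passes to another representation, supplied by Bailly and Denis (2011), whose dimension it does not control. How many states does convergence really cost?

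On one letter this is the *positive decomposition problem* of filter design. Benvenuti, Farina and Anderson (1999) and Nagy, Matolcsi and Szilvási (2007) bound the dimension in terms of the poles, and show that the subtracted system can be one-dimensional. The lower bounds that we know of come from the location of eigenvalues of non-negative matrices (Dmitriev and Dynkin, 1946). Separations between signed and positive models (Glasser et al., 2019; Loconte et al., 2024) concern a single positive model. They do not extend to differences: if convergence is ignored, dimension $2n$ always suffices for each term.

We show that the cost is governed by two parameters, the rank $n$ and the scale $L$ on which the distribution of lengths decays. The worst-case number of states $N(n,L)$ over two letters satisfies
$$\binom{n+L}{n}^{c}\ \le\ N(n,L)\ \le\ 8\binom{n+L}{n}^{2}\qquad(n\ge3,\ L\ge1),$$
where $c>0$ is an absolute constant. The cost is polynomial when either parameter is fixed, and exponential in $n$ as soon as $L\ge n$.

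The hard distributions let each block of letters rotate a vector in dimension $\Theta(n)$. A linear representation keeps track of this vector exactly. A small PA loses track of it faster than the distribution decays, and no fixed weight $\alpha$ can make up for the loss.

A lower bound on the total leaves open the possibility that one component is small, as it is on one letter. We rule this out with a second construction, in which each component needs $2^{\Omega(\min(n,L/\log L))}$ states. For $L\ge n^3$ we obtain the optimal $L^{\Omega(n)}$.

Section 2 collects definitions and tools. Section 3 proves the upper bound and Section 4 the matching lower bound. Section 5 treats the two components separately. Two auxiliary lemmas on the orthogonal group are proved in the appendix.

## 2. Preliminaries

Logarithms are in base 2. Constants implicit in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and $\operatorname{sr}$ denotes the spectral radius.

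### 2.1 Rational distributions and negative mixtures

Let $\Sigma=\{a,b\}$. A *linear representation* $\langle\iota,(M_x)_{x\in\Sigma},\tau\rangle$ computes the series $u\mapsto\iota^\top M_u\tau$, where $M_u=M_{u_1}\cdots M_{u_t}$. The *rank* of a series is the least dimension of a representation. A PA is a non-negative representation with $\iota^\top\mathbf 1=1$, $\tau+\sum_xM_x\mathbf 1=\mathbf 1$ and $\operatorname{sr}(\sum_xM_x)<1$.

The *decay rate* of a rational distribution $p$ is $\limsup_t p(\Sigma^t)^{1/t}$. It is less than 1, since $p(\Sigma^t)$ is a linear recurrent sequence tending to 0. For positive integers $n$ and $L$, let $\mathcal R(n,L)$ be the set of distributions of rank at most $n$ and decay rate at most $1-1/L$.

A *negative mixture* for $p$ is an identity $p=(1+\alpha)p^+-\alpha p^-$, where $\alpha\ge0$ and $p^\pm$ are computed by PAs. Its *size* is their total number of states. Allowing more components would change nothing, since components of equal sign can be merged by disjoint union. Let $N(n,L)$ be the supremum over $p\in\mathcal R(n,L)$ of the least size of a negative mixture for $p$.

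**Lemma 1** (Rabusseau and Denis, 2014, Section 3.1). *If a distribution has an $m$-dimensional representation with $\operatorname{sr}(\sum_x|M_x|)<1$, then it is a negative mixture of two PAs with at most $2m$ states each.*

We shall code larger alphabets by distinct binary words of a common length $\ell$. Extending a series by zero outside the coded words multiplies its rank by at most $2^\ell$, because it suffices to store the unfinished code word. Also, if non-negative matrices $Q_x$ have a substochastic sum, then $\sum_{u\in X}Q_u$ is substochastic for every prefix code $X$.

For large $m$, a linear recurrent sequence has a unique expression $\sum_\mu F_\mu(m)\mu^m$ with non-zero numbers $\mu$ and non-zero polynomials $F_\mu$. We call the numbers $\mu$ its *roots*. The roots of $\iota^\top Q^m\tau$ are eigenvalues of $Q$. We use two classical theorems.

- If $\iota,Q,\tau$ are non-negative, every root of maximal modulus of $\iota^\top Q^m\tau$ is a positive number times a root of unity (Berstel, 1971).
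- If $\mu$ is a non-real eigenvalue of a non-negative $N\times N$ matrix of spectral radius at most 1, then $N\ge3$ and $\operatorname{Re}\mu+|\operatorname{Im}\mu|\tan(\pi/N)\le1$ (Dmitriev and Dynkin, 1946; Kellogg and Stephens, 1978).

### 2.2 Harmonic tensors and expanding rotations

Let $d$ be a positive multiple of 6, and let $H_i$ be the space of symmetric traceless tensors of order $i$ on $\mathbb R^d$. The group $O(d)$ acts irreducibly on $H_i$ by $U_i(g)=g^{\otimes i}$. We have $H_1=\mathbb R^d$ and $\dim H_i\le d^i$.

Let $\mathbf e$ be the first basis vector, and let $\xi$ be the first coordinate of a uniform point on the unit sphere. There is a unit tensor $f_i\in H_i$ such that
$$\langle f_i,U_i(g)f_i\rangle=P_i(\mathbf e^\top g\mathbf e),\tag{1}$$
where $P_i$ is the Gegenbauer polynomial of degree $i$ with $P_i(1)=1$. It has the parity of $i$, is bounded by 1 on $[-1,1]$, and satisfies $\mathbb E[P_i(\xi)P_j(\xi)]=\delta_{ij}/\dim H_i$ (Müller, 1966).

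The next lemma allows us to keep the alphabet fixed while $d$ grows. Its analogue for $SU(d)$ is due to Anshu et al. (2026), building on Baer and Haah (2026). For completeness, Appendix A.1 derives the orthogonal version from three published theorems. Integrals are with respect to Haar probability measure on $O(d)$.

**Lemma 2.** *There is an absolute constant $\ell$ with the following property. Put $\Gamma=\Sigma^\ell$. For every such $d$, there are matrices $(g_y)_{y\in\Gamma}$ in $O(d)$ such that every finite-dimensional unitary representation $U$ of $O(d)$ satisfies*
$$\Big\|\mathbb E_{y\in\Gamma}U(g_y)-\int U(g)\,dg\Big\|\le\tfrac12 .$$

For $w=y_1\ldots y_m\in\Gamma^*$, write $g_w=g_{y_1}\cdots g_{y_m}$ and $\varphi(w)=\mathbf e^\top g_w\mathbf e\in[-1,1]$. Applying Lemma 2 to $U_i^{\otimes q}$ gives, for unit $f,f'\in H_i$,
$$\Big|\mathbb E_{z\in\Gamma^k}\langle f,U_i(g_z)f'\rangle^q-\int\langle f,U_i(g)f'\rangle^q\,dg\Big|\le2^{-k}.\tag{2}$$

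The following estimate, proved in Appendix A.2, is needed only for Section 5.

**Lemma 3.** *For unit $f,f'\in H_i$ and even $q\ge2$, we have $\int\langle f,U_i(g)f'\rangle^q\,dg\le(3iq/d)^{iq/2}$.*

## 3. Negative Mixtures from Tensor Powers

We first approximate a norm by an $\ell_1$ norm. The use of tensor powers for this purpose is due to Barvinok (2014), who proves sharper statements.

**Lemma 4.** *Let $B=\binom{n+L-1}{L}$. For any norm on $\mathbb R^n$, there are unit vectors $v_1,\ldots,v_B$ such that every $v$ can be written as $\sum_ic_iv_i$ with $\sum_i|c_i|\le B^{1/L}\|v\|$.*

*Proof.* The powers $v^{\otimes L}$ span the $B$-dimensional space of symmetric tensors of order $L$. Choose unit vectors maximizing $|\det(v_1^{\otimes L},\ldots,v_B^{\otimes L})|$. By Cramer's rule, every unit $v$ satisfies $v^{\otimes L}=\sum_ia_iv_i^{\otimes L}$ with $|a_i|\le1$. Hence $|F(v)|^L\le B\max_i|F(v_i)|^L$ for every linear form $F$. By separation, $v$ lies in $B^{1/L}\operatorname{conv}(\pm v_i)$. ∎

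As in Bailly and Denis (2011), we now look for a representation that remains convergent when its coefficients are replaced by their absolute values.

**Theorem 5.** *Every $p\in\mathcal R(n,L)$ is a negative mixture of two PAs with at most $4\binom{n+L-1}{L}^2$ states each.*

*Proof.* We may assume that the rank is $n$. Take a minimal representation and put $\lambda=2^{-1/L}>1-1/L$. For a row vector $v$, define
$$\|v\|=\sum_{w\in\Sigma^*}\lambda^{-|w|}\,|vM_w\tau|.$$
The sum is finite for $v=\iota^\top M_u$, since $p$ is non-negative with decay rate below $\lambda$. By minimality these vectors span $\mathbb R^n$, and the sum vanishes only at $v=0$. It is therefore a norm, and it satisfies $\sum_{x\in\Sigma}\|vM_x\|\le\lambda\|v\|$.

Take $v_1,\ldots,v_B$ from Lemma 4, and let $k$ be the least integer with $2^k>B$. We build a representation with states $(i,u)$, for $i\le B$ and $|u|<k$, in which $(i,u)$ stands for the vector $v_iM_u$.

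- The final weight of $(i,u)$ is $v_iM_u\tau$.
- If $|ux|<k$, the letter $x$ leads from $(i,u)$ to $(i,ux)$ with weight 1.
- If $|ux|=k$, expand $v_iM_{ux}=\sum_jc_jv_j$ by Lemma 4. The letter $x$ leads from $(i,u)$ to $(j,\varepsilon)$ with weight $c_j$.
- The initial weights, carried by the states $(j,\varepsilon)$, come from an expansion of $\iota^\top$.

This representation computes $p$ and has fewer than $2B^2$ states. Its paths visit the states $(j,\varepsilon)$ once every $k$ steps. The paths of length $k$ leaving $(i,\varepsilon)$ have total absolute weight at most
$$B^{1/L}\sum_{|z|=k}\|v_iM_z\|\le(B/2^k)^{1/L}<1.$$
Thus the hypothesis of Lemma 1 holds. ∎

## 4. Negative Mixtures and Random Rotations

### 4.1 Small automata forget rotations

Call a tuple $(J,k,D,\kappa)$ *admissible* if, for each $1\le i\le J$, there is an even $q\ge2$ such that
$$\mathbb E_{z\in\Gamma^k}\langle f,U_i(g_z)f'\rangle^q\le D^{-3}\kappa^{iq}\qquad\text{for all unit }f,f'\in H_i.$$
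Here $k$ is a block length, $D$ will bound the number of states, and $\kappa$ will be the contraction factor per block.

**Lemma 6.**

*(a) If $B=\binom{d/2+j-1}{j}\ge256$, then $(1,\lceil\log B\rceil,B^{1/8},B^{-1/(4j)})$ is admissible.*

*(b) If $d=192J$, then $(J,8J,2^{J/3},1/2)$ is admissible.*

*Proof.* (a) Take $q=2j$. The Haar moment is $\mathbb E\,\xi^{2j}=\prod_{s=0}^{j-1}\frac{2s+1}{d+2s}\le1/B$. By (2), the moment over $\Gamma^k$ is at most $2/B\le B^{-7/8}=D^{-3}\kappa^{2j}$.

(b) Take $q=2\lceil J/i\rceil$, so that $2J\le iq\le4J$. By Lemma 3 and (2), the moment is at most
$$4^{-iq}+2^{-8J}\le2\cdot4^{-iq}\le2^{-J}2^{-iq}.\qquad∎$$

In case (a), we have $B\ge\max(d/2-1,j)^{16}/16!$ as soon as $\min(d/2-1,j)\ge16$. Hence, when $d$ and $j$ both exceed an absolute constant,
$$D=B^{1/8}\ge10(d+j).\tag{3}$$

An automaton can remember $g_w$ if it concentrates its mass on a few words. The next lemma shows that, once a small fraction of the blocks is discarded, it forgets $g_w$ at a geometric rate. The moment argument is in the spirit of level inequalities on compact groups (Ellis et al., 2024).

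**Lemma 7.** *Let $(J,k,D,\kappa)$ be admissible. Let $(Q_y)_{y\in\Gamma}$ be non-negative $N\times N$ matrices with a substochastic sum, where $N\le D$. Then there is a set $Z\subseteq\Gamma^k$ of density at least $1-1/D$ such that*
$$\Big\|\sum_{w\in Z^t}\sum_{s'=1}^NQ_w(s,s')\,U_i(g_w)h_{s'}\Big\|\le\kappa^{it}$$
*for all $1\le i\le J$, all $t\ge1$, all states $s$, and all $h_1,\ldots,h_N\in H_i$ of norm at most 1.*

*Proof.* Let $Z$ consist of the blocks $z$ for which all row sums of $Q_z$ are at most $D^2|\Gamma|^{-k}$. Since $\sum_{z\in\Gamma^k}Q_z$ is substochastic, each row excludes a fraction at most $D^{-2}$ of the blocks. So $Z$ has density at least $1-1/D$.

Let $f\in H_i$ be a unit tensor. For fixed $s$, the weights $Q_z(s,s')$ have total mass at most 1. Jensen's inequality gives
$$
\begin{aligned}
\Big(\sum_{z\in Z}\sum_{s'}Q_z(s,s')\langle f,U_i(g_z)h_{s'}\rangle\Big)^q
&\le\sum_{z\in Z}\sum_{s'}Q_z(s,s')\langle f,U_i(g_z)h_{s'}\rangle^q\\
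&\le D^2\sum_{s'}\mathbb E_{z\in\Gamma^k}\langle f,U_i(g_z)h_{s'}\rangle^q\ \le\ \kappa^{iq}.
\end{aligned}
$$
Thus the linear map on families $(h_s)$ given by the sum for $t=1$ has norm at most $\kappa^i$ with respect to $\max_s\|h_s\|$. The sum for general $t$ is its $t$-th iterate. ∎

### 4.2 The lower bound

**Theorem 8.** *There is an absolute constant $c>0$ such that, for all $n\ge3$ and $L\ge1$,*
$$\binom{n+L}{n}^c\le N(n,L)\le8\binom{n+L}{n}^2.$$

*Proof.* The upper bound follows from Theorem 5. Let $n_0$ be a large absolute constant, and suppose first that $n,L\ge n_0$.

*The distribution.* Let $d$ be the largest multiple of 6 with $2^\ell(d+1)\le n$, and put $\rho=1-1/L$. Define
$$p(w)=K\,(\rho^\ell/|\Gamma|)^m\,\big(1+\varphi(w)\big)\qquad(w\in\Gamma^m,\ m\ge0),$$
where $K>0$ normalizes, and let $p$ vanish outside $\Gamma^*$. This series is non-negative, has rank at most $d+1$ over $\Gamma$, and satisfies $p(\Gamma^m)\le2K\rho^{\ell m}$. Hence $p\in\mathcal R(n,L)$.

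Put $j=\lfloor L/(32\ell)\rfloor$ and take $B,k,D,\kappa$ from Lemma 6(a). Inequality (3) holds by the choice of $n_0$.

*No negative mixture has size at most $D$.* Suppose that one does. The disjoint union of its two automata gives $p(w)=\iota^\top Q_w\tau$, where $\|\iota\|_1=1+2\alpha$, $0\le\tau\le\mathbf 1$, and $(Q_y)_{y\in\Gamma}$ satisfies the hypothesis of Lemma 7. With $Z$ from that lemma, consider
$$S_t=\sum_{w\in Z^t}\sum_{v\in\Gamma^k}p(wv)\varphi(wv).$$
The vectors $h_s=\sum_{v\in\Gamma^k}(Q_v\tau)(s)\,g_v\mathbf e$ have norm at most 1. Lemma 7 therefore gives $S_t\le(1+2\alpha)\kappa^t$.

On the other hand, (2) gives, for every $w$,
$$\mathbb E_{v\in\Gamma^k}\big[\varphi(wv)+\varphi(wv)^2\big]\ge\frac1d-\frac2B\ge\frac1{2d}.$$
Consequently
$$\frac K{2d}\,\rho^{\ell k(t+1)}(1-1/D)^t\le S_t\le(1+2\alpha)\kappa^t.$$
Letting $t\to\infty$ yields $\rho^{\ell k}(1-1/D)\le\kappa$.

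But $\rho\ge4^{-1/L}$ and $k\le2\log B$, so
$$\rho^{\ell k}\ge B^{-4\ell/L}\ge B^{-1/(8j)}.$$
By (3), we also have
$$1-1/D>1-1/(2j)\ge2^{-1/j}\ge B^{-1/(8j)}.$$
The product exceeds $\kappa=B^{-1/(4j)}$, a contradiction. Thus $N(n,L)>B^{1/8}$.

*Comparison of the binomial coefficients.* For integers $1\le x\le y$, we have $(1+y/x)^x\le\binom{x+y}{x}\le(1+y/x)^{3x}$. Hence $\binom{Cx+Cy}{Cx}\le\binom{x+y}{x}^{3C}$ for every positive integer $C$. Since $n\le C(d/2-1)$ and $L\le Cj$ for an absolute $C$, we obtain $\binom{n+L}{n}\le B^{3C}$. This proves the bound for $n,L\ge n_0$.

*The case $L<n_0$.* The point mass at $a^{n-1}$ has rank $n$ and decay rate 0. The size of a mixture is at least its rank, so $N(n,L)\ge n$. This suffices, since $\binom{n+L}{n}\le(n+1)^L\le n^{2n_0}$.

*The case $n<n_0\le L$.* Here the classical eigenvalue argument suffices. Let $\theta=\arccos\rho$, and let $p(w)$ be proportional to $(\rho/2)^{|w|}(1+\cos(\theta|w|))$. Then $p\in\mathcal R(3,L)$, and $\rho e^{\sqrt{-1}\,\theta}$ is a root of the sequence $p(\Sigma^t)$. It is therefore an eigenvalue of $M_a+M_b$ for one of the two automata of any mixture.

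If that automaton has $N$ states, the Dmitriev–Dynkin inequality reads $\tan(\pi/N)\le\tan\theta$. Since $1/L=1-\cos\theta\ge2\theta^2/\pi^2$, we get $N\ge\pi/\theta\ge\sqrt{2L}$. Finally, $\binom{n+L}{n}\le(2L)^{n_0}$. ∎

By Lemma 1, the same lower bound holds, up to a factor 4, for the dimension of any representation of these distributions with $\operatorname{sr}(\sum_x|M_x|)<1$. The change of representation used by Rabusseau and Denis therefore cannot be made polynomial.

## 5. Bounding Each Component

We now bound one automaton while allowing the other to be arbitrarily large. This requires a distribution that reads the rotated vector repeatedly.

### 5.1 Forcing both automata to dominate

Let $\Delta=\Gamma\cup\{+1,-1\}$, coded by distinct binary words of length $\ell+1$. In this section, lengths are counted in letters of $\Delta$.

A *round* is a word $w\sigma$ with $w\in\Gamma^*$ and $\sigma=\pm1$. Rounds form a prefix code. Given integers $T\ge1$ and $L\ge2$, put $\beta=1/(2T)$ and $r=(1-1/L)^{\ell+1}$. Define a probability distribution on rounds by
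$$\nu(w\sigma)=\Big(\frac{1-\beta}{|\Gamma|}\Big)^{|w|}\beta\,\frac{1+\sigma\varphi(w)}2.$$
For a concatenation of rounds $z=x_1\cdots x_R$, put
$$\mu(z)=r^{|z|}\nu(x_1)\cdots\nu(x_R),\qquad p(z)=K\mu(z)\,(2+\cos|z|),\tag{4}$$
where $K>0$ normalizes. Let $p$ vanish on all other words.

Over $\Delta$, the series $\nu$ has rank at most $d+2$. Taking the Kleene star adds at most one dimension, and the factor $2+\cos|z|$ multiplies the dimension by at most 3. So $p$ has rank at most $3\cdot2^{\ell+1}(d+3)$ over $\Sigma$. Moreover, $r^{-m}\mu(\Delta^m)$ is the probability that, in a sequence of independent rounds, one of them ends at time $m$. Hence $p(\Delta^m)\le3Kr^m$, and the decay rate of $p$ over $\Sigma$ is at most $1-1/L$.

The cosine in (4) is the classical obstruction to being a PA, recalled in the appendix of Rabusseau and Denis (2014). We use it to constrain the subtracted automaton.

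**Lemma 9.** *In any negative mixture for (4), the transition matrices $Q$ of each of the two automata satisfy $\operatorname{sr}(Q_z)\ge\mu(z)$ for every non-empty concatenation of rounds $z$.*

*Proof.* Assume $\mu(z)>0$. We have $p(z^m)=K\mu(z)^m(2+\cos(m|z|))$. For the positive component, the claim follows from $(1+\alpha)p^+(z^m)\ge K\mu(z)^m$.

The roots of the sequence $p(z^m)$ are $\mu(z)$ and $\mu(z)e^{\pm\sqrt{-1}\,|z|}$. If the claim failed for the negative component, these would be the roots of maximal modulus of
$$(1+\alpha)p^+(z^m)=p(z^m)+\alpha p^-(z^m).$$
Since $\pi$ is irrational, $e^{\sqrt{-1}\,|z|}$ is not a root of unity. This contradicts Berstel's theorem. ∎

### 5.2 The cost of domination

**Lemma 10.** *Let $(J,k,D,\kappa)$ be admissible and put $\gamma=J/(J+d-1)$. Let $t$ be an integer with $1\le t\le D/2$ and $d\kappa^t\le\gamma/64$. Put*
$$k'=J+1+\lceil\log d\rceil,\qquad T=tk+k',$$
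*and suppose that $L\ge64(\ell+1)T/\gamma$. Then, in every negative mixture for (4), each automaton has more than $D$ states.*

*Proof.* Suppose that one of the automata has $N\le D$ states and matrices $(Q_x)_{x\in\Delta}$. Take $Z$ from Lemma 7. We construct a non-negative reward on rounds whose mean is larger under $\nu$ than under this automaton.

Let $\Phi(x)=(1+x)^J/A$, where $A=\mathbb E(1+\xi)^J\ge1$. Call a round $w\sigma$ *tested* if $|w|\ge T$ and $w$ has a prefix in $Z^t$. Put $\psi(w\sigma)=\Phi(\sigma\varphi(w))$ for tested rounds, and $\psi=1$ for all others.

*The reward under the automaton.* Since $\Phi\ge0$ on $[-1,1]$ and $\mathbb E\,\Phi(\xi)=1$, we can write
$$\Phi=1+\sum_{i=1}^Ja_iP_i,\qquad|a_i|=\dim H_i\cdot\big|\mathbb E[\Phi(\xi)P_i(\xi)]\big|\le d^i.$$
Let $W=\sum_x\psi(x)Q_x$, the sum being over all rounds. By (1), the sum of row $s$ of $W$ equals
$$\sum_x(Q_x\mathbf 1)(s)+\sum_{i=1}^Ja_i\Big\langle f_i,\sum_{w\in Z^t}\sum_{s'}Q_w(s,s')U_i(g_w)h_{i,s'}\Big\rangle,$$
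where
$$h_{i,s'}=\sum_{v\in\Gamma^*,\,|v|\ge k'}\ \sum_{\sigma=\pm1}\sigma^i\,(Q_{v\sigma}\mathbf 1)(s')\,U_i(g_v)f_i .$$
Because rounds form a prefix code, the first sum is at most 1 and $\|h_{i,s'}\|\le1$. By Lemma 7, every row sum of $W$ is at most
$$1+\sum_{i\ge1}(d\kappa^t)^i\le1+\gamma/32.\tag{5}$$

*The reward under $\nu$.* Given $w$, the mean of $\Phi(\sigma\varphi(w))$ is $\Theta(\varphi(w))$, where
$$\Theta(x)=\frac{(1+x)^{J+1}+(1-x)^{J+1}}{2A}.$$
The variable $(1+\xi)/2$ has the Beta distribution with both parameters equal to $(d-1)/2$. Hence
$$\mathbb E\,\Theta(\xi)=\frac{\mathbb E(1+\xi)^{J+1}}{\mathbb E(1+\xi)^J}=\frac{2J+d-1}{J+d-1}=1+\gamma.$$

Condition on a value $|w|\ge T$, so that $w$ is uniform of that length. The round is tested with probability at least $(1-1/D)^t\ge1/2$. Given any prefix in $Z^t$, at least $k'$ uniform letters remain. The coefficients of $\Theta$ are non-negative and sum to at most $2^J$. By (2), the conditional mean of $\psi$ given this prefix is therefore at least $1+\gamma-2^{J-k'}\ge1+\gamma/2$.

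It follows that the mean of $\psi$ given $|w|$ is at least $1+\frac\gamma4\mathbf 1_{|w|\ge T}$. Now $|w|\ge T$ has probability $(1-\beta)^T\ge1/2$, a round has mean length $2T$, and $r^m\ge1-m(\ell+1)/L$. Therefore
$$\sum_x\psi(x)\mu(x)=\mathbb E_\nu\big[r^{|x|}\psi(x)\big]\ge1+\frac\gamma8-\frac{4T(\ell+1)}L\ge1+\frac\gamma{16}.\tag{6}$$

*Comparison.* Lemma 9 gives $\mu(x_1)\cdots\mu(x_R)\le\mathbf 1^\top Q_{x_1}\cdots Q_{x_R}\mathbf 1$. Multiply by $\psi(x_1)\cdots\psi(x_R)\ge0$ and sum over all sequences of $R$ rounds. By (5) and (6),
$$(1+\gamma/16)^R\le\mathbf 1^\top W^R\mathbf 1\le N(1+\gamma/32)^R.$$
This is false for large $R$. ∎

The two admissible tuples of Lemma 6 now give the following result.

**Theorem 11.** *There are absolute constants $c>0$ and $n_1$ such that the following hold for all $n,L\ge n_1$.*

*(a) For some $p\in\mathcal R(n,L)$, both automata of every negative mixture have at least $2^{c\min(n,L/\log L)}$ states.*

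*(b) If $L\ge n^3$, then for some $p\in\mathcal R(n,L)$, both automata of every negative mixture have at least $L^{cn}$ states.*

*Proof.* (a) Use Lemma 6(b), so that $d=192J$ and $\gamma\ge1/193$. Take $t=\lceil\log(64\cdot193\,d)\rceil$, which is at most $D/2$ for large $J$. Then $T=O(J\log J)$ and the rank of (4) is $O(J)$.

Choose $J=\lfloor c'\min(n,L/\log L)\rfloor$ with $c'$ a small absolute constant. The distribution (4) then lies in $\mathcal R(n,L)$, and Lemma 10 applies with $D=2^{J/3}$.

(b) Let $d$ be the largest multiple of 6 with $3\cdot2^{\ell+1}(d+3)\le n$. Use Lemma 6(a) with $j=\lfloor c'L/(n\log n)\rfloor$, so that $\gamma=1/d$. Take
$$t=\big\lceil4j\log(64d^2)/\log B\big\rceil.$$
Then $d\kappa^t\le\gamma/64$, and (3) gives $t\le4j\le D/2$.

Since $k\le2\log B$ and $\log B\le j\log d$, we have $T=O(j\log d)$. Lemma 10 therefore applies when $c'$ is small enough. For large $n$ and $L\ge n^3$ we have $j/d\ge L^{1/4}$, so that
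$$D^8=B\ge(j/d)^{d/2-1}\ge L^{\Omega(n)}.\qquad∎$$

Since $\log\binom{n+L}{n}\le\min(n,L)\log(n+L)$, Theorem 5 shows that part (b) is optimal up to the constant $c$. For $L\le n^3$, the exponent in part (a) is optimal up to a factor $O(\log^2n)$.

## 6. Conclusion

Two probabilistic automata always suffice to represent a rational distribution, but in the worst case they need $\binom{n+L}{n}^{\Theta(1)}$ states. This holds on two letters and with arbitrary mixture weights. The cost comes entirely from requiring the components to converge. Unlike on one letter, it cannot be confined to the positive component.

Our bounds concern exact representation, and we have not tried to optimize the constant $c$, which is very small. We do not know whether the logarithmic gap for a single component can be closed when $L<n^3$.

## References

- A. Anshu, S. Balasubramanian, J. Haferkamp, A. W. Harrow and X. Tan. Depth-1 expanders on the unitary group and applications. arXiv:2609.01605, 2026.
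- T. Baer and J. Haah. Random unitary circuits with constant spectral gap. arXiv:2607.20919, 2026.
- R. Bailly and F. Denis. Absolute convergence of rational series is semi-decidable. *Information and Computation* 209, 2011.
- A. Barvinok. Thrifty approximations of convex bodies by polytopes. *Int. Math. Res. Notices*, 2014.
- L. Benvenuti, L. Farina and B. D. O. Anderson. Filtering through a combination of positive filters. *IEEE Trans. Circuits Syst. I* 46, 1999.
- J. Berstel. Sur les pôles et le quotient de Hadamard de séries N-rationnelles. *C. R. Acad. Sci. Paris* 272, 1971.
- E. Carlen, M. C. Carvalho and M. Loss. Determination of the spectral gap for Kac's master equation and related stochastic evolution. *Acta Math.* 191, 2003.
- N. Dmitriev and E. Dynkin. On characteristic roots of stochastic matrices. *Izv. Akad. Nauk SSSR Ser. Mat.* 10, 1946.
- D. Ellis, G. Kindler, N. Lifshitz and D. Minzer. Product mixing in compact Lie groups. *STOC*, 2024.
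- I. Glasser, R. Sweke, N. Pancotti, J. Eisert and J. I. Cirac. Expressive power of tensor-network factorizations for probabilistic modeling. *NeurIPS*, 2019.
- S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.
- M. Kassabov. Symmetric groups and expander graphs. *Invent. Math.* 170, 2007.
- R. B. Kellogg and A. B. Stephens. Complex eigenvalues of a non-negative matrix with a specified graph. *Linear Algebra Appl.* 20, 1978.
- S. Knabe. Energy gaps and elementary excitations for certain VBS-quantum antiferromagnets. *J. Stat. Phys.* 52, 1988.
- L. Loconte et al. Subtractive mixture models via squaring: representation and learning. *ICLR*, 2024.
- A. Lubotzky, R. Phillips and P. Sarnak. Hecke operators and distributing points on the sphere I. *Comm. Pure Appl. Math.* 39, 1986.
- M. Marcus and G. Pisier. *Random Fourier Series with Applications to Harmonic Analysis*. Princeton University Press, 1981.
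- D. Maslen. The eigenvalues of Kac's master equation. *Math. Z.* 243, 2003.
- C. Müller. *Spherical Harmonics*. Springer, 1966.
- B. Nagy, M. Matolcsi and M. Szilvási. Order bound for the realization of a combination of positive filters. *IEEE Trans. Automat. Control* 52, 2007.
- G. Rabusseau and F. Denis. Learning negative mixture models by tensor decompositions. arXiv:1403.4224, 2014.

## Appendix A. Proofs and Complements

### A.1 Proof of Lemma 2

We use the following three results.

1. **Kassabov (2007).** Each symmetric group $\mathrm{Sym}(d)$ has a generating set of size $O(1)$ with Kazhdan constant $\Omega(1)$. That is, in any unitary representation without invariant vectors, each unit vector is moved a distance $\Omega(1)$ by some generator.
2. **Lubotzky, Phillips and Sarnak (1986).** Let $R_1,R_2,R_3$ be the rotations of angle $\arccos(-3/5)$ about the coordinate axes of $\mathbb R^3$. In every non-trivial irreducible representation $V$ of $SO(3)$, the operator $\sum_s(V(R_s)+V(R_s)^{-1})$ has norm at most $2\sqrt5$.
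3. **Maslen (2003); Carlen, Carvalho and Loss (2003).** In a unitary representation of $SO(d)$, let $I-A_\omega$ be the orthogonal projection onto the vectors fixed by the rotations of the coordinate plane $\omega$. On the orthogonal complement of the $SO(d)$-invariant vectors, the average of the $\binom d2$ projections $A_\omega$ is at least $\frac{d+2}{2d(d-1)}I$.

We combine them by bounded generation, as in Kassabov's paper, and by a squaring argument in the style of Knabe (1988).

Put $m=d/3$, an even number. Write $R_s=b_{2s-1}b_{2s}$, where $b_1,\ldots,b_6\in SO(3)$ are half-turns. For $E\subseteq[m]$, let $b_s^E$ be the block-diagonal matrix with $b_s$ in the blocks indexed by $E$ and the identity elsewhere. Let $S$ consist of Kassabov's generators, as permutation matrices, and the twelve matrices $b_s^{\{1\}}$ and $b_s^{[m/2]}$.

Let $U$ be a representation of $O(d)$ without invariant vectors, and let $f$ be a unit vector. Put $\delta(g)=\|U(g)f-f\|$ and $\epsilon=\max_{g\in S}\delta(g)$. Note that $\delta(gg')\le\delta(g)+\delta(g')$. We show that $\epsilon=\Omega(1)$.

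*Permutations.* By result 1, $f$ is within $O(\epsilon)$ of a permutation-invariant vector. So $\delta=O(\epsilon)$ on all permutations. By conjugation, $\delta(b_s^E)=O(\epsilon)$ whenever $|E|=m/2$. Every subset of even size is the symmetric difference of two subsets of size $m/2$, and $b_s^Eb_s^{E'}=b_s^{E\triangle E'}$. Using $b_s^{\{1\}}$ to correct the parity, we get $\delta(b_s^E)=O(\epsilon)$ for all $E$.

*Block rotations.* Let $\eta$ be the law of $b_1^{\zeta_1}\cdots b_6^{\zeta_6}$ for independent fair bits $\zeta_s$. It gives mass at least $1/64$ to the identity and to each $R_s$. By result 2, for every unit vector $v$ in a non-trivial irreducible representation $V$, some $s$ satisfies $\operatorname{Re}\langle V(R_s)v,v\rangle\le\sqrt5/3$. Hence $\|\mathbb E_\eta V\|\le\lambda_0$ for an absolute $\lambda_0<1$.

The irreducible representations of $SO(3)^m$ are tensor products. Averaging over $\eta^{\otimes m}$ thus has norm at most $\lambda_0$ on the orthogonal complement of the $SO(3)^m$-invariant vectors. This measure is supported on products $b_1^{E_1}\cdots b_6^{E_6}$, so the averaging moves $f$ by $O(\epsilon)$. It follows that $f$ is within $O(\epsilon)$ of an $SO(3)^m$-invariant vector, and that $\delta=O(\epsilon)$ on $SO(3)^m$.

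For a perfect matching $\mathcal M$ of $[d]$, consider the torus of simultaneous rotations in its $d/2$ planes. Each element is a product of two conjugates, by permutations, of elements of $SO(3)^m$. The projection $\Pi_{\mathcal M}$ onto the vectors fixed by this torus therefore satisfies $\|f-\Pi_{\mathcal M}f\|=O(\epsilon)$.

*The whole group.* Write $f=f'+f''$, with $f'$ invariant under $SO(d)$ and $f''$ orthogonal to all such vectors. A transposition acts as $-1$ on the $SO(d)$-invariant vectors, so $\|f'\|=O(\epsilon)$.

For a uniform matching $\mathcal M$, put
$$X_{\mathcal M}=\sum_{\omega\in\mathcal M}A_\omega,\qquad X=\mathbb E\,X_{\mathcal M}=\frac1{d-1}\sum_\omega A_\omega.$$
By result 3, there is $v$ with $Xv=f''$ and $\|v\|\le4\|f''\|$.

Two disjoint pairs both belong to $\mathcal M$ with probability $1/((d-1)(d-3))$. Each pair meets $2d-3$ pairs, itself included. Hence
$$
\begin{aligned}
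\mathbb E\|X_{\mathcal M}v\|^2
&=\langle v,Xv\rangle+\frac{\|\sum_\omega A_\omega v\|^2-\sum_{\omega\cap\omega'\ne\emptyset}\langle A_\omega v,A_{\omega'}v\rangle}{(d-1)(d-3)}\\
&\le\langle v,Xv\rangle+\frac{d-1}{d-3}\|Xv\|^2+\frac{2d-3}{d-3}\langle v,Xv\rangle\ \le\ 18\|f''\|^2.
\end{aligned}
$$
Since $X_{\mathcal M}\Pi_{\mathcal M}=0$, we obtain
$$\|f''\|^2=\langle f,Xv\rangle=\mathbb E\langle f-\Pi_{\mathcal M}f,X_{\mathcal M}v\rangle\le O(\epsilon)\|f''\|.$$
Thus $1=\|f\|=O(\epsilon)$, as claimed.

*The averaging operator.* List the elements of $S$ and their inverses. Add copies of the identity until the list has length $2^{\ell_0}$, for an absolute $\ell_0$, and at least half its entries are the identity. The average of $U$ over this list is positive semidefinite. Its quadratic form at $f$ is at most $1-\epsilon^22^{-\ell_0-1}$, so its norm is $1-\Omega(1)$. Taking for $(g_y)$ all products of a sufficiently large constant number of entries proves the lemma. ∎

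### A.2 Proof of Lemma 3

We use the comparison of Haar and Gaussian matrices of Marcus and Pisier (1981). Let $G$ have independent $\mathcal N(0,1/d)$ entries. In its polar decomposition $G=gY$, the factor $g$ is Haar distributed on $O(d)$ and independent of $Y=(G^\top G)^{1/2}$.

The operator $\mathbb E\,Y^{\otimes i}$ commutes with $O(d)$ and preserves the symmetric tensors, in which $H_i$ occurs exactly once. It therefore acts on $H_i$ as a scalar $\chi$. Let $u=(1,\sqrt{-1},0,\ldots,0)^\top/\sqrt2$. Since $u^\top u=0$, the tensor $u^{\otimes i}$ lies in the complexification of $H_i$. By Jensen's inequality,
$$\chi=\mathbb E(u^*Yu)^i\ge(\mathbb E\operatorname{tr}Y/d)^i.$$
A uniformly chosen singular value $s$ of $G$ satisfies $\mathbb Es^2=1$ and $\mathbb Es^4=2+1/d\le3$. Hölder's inequality gives $\mathbb Es\ge3^{-1/2}$, whence $\chi\ge3^{-i/2}$.

Let $F=\langle f,G^{\otimes i}f'\rangle$, so that $\mathbb E[F\mid g]=\chi\langle f,U_i(g)f'\rangle$. In Wick's formula for $\mathbb EF^2$, a pairing within one copy of $F$ contributes zero, because $f$ is traceless. Each of the $i!$ remaining pairings contributes $d^{-i}$.

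Gaussian hypercontractivity states that $\|F\|_q\le(q-1)^{i/2}\|F\|_2$ for a polynomial of degree $i$ (Janson, 1997, Chapter 5). Conditional expectation contracts $L^q$, so
$$\big\|\langle f,U_i(g)f'\rangle\big\|_q\le3^{i/2}q^{i/2}(i!/d^i)^{1/2}\le(3iq/d)^{i/2}.\qquad∎$$
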